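\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bT}{\mathbf{T}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\Arot}{\mathbf{A}^{\mathtt{rot}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{The Dimension of a Random Rank $d$ Tournament}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rajkumar, Veerathu and Mir asked for the least dimension in which a given tournament can be represented by a skew symmetric form. We study this question for the tournament generated by $n\ge d$ independent standard Gaussian vectors in $\R^d$. All our results hold with high probability as $d\to\infty$. We show that the least dimension falls short of $d$ by $d^3/n^2$, up to rounding and powers of $\log d$. In particular, the tournament needs \emph{exactly} $d$ dimensions once $n$ passes a threshold, which is $d^{3/2}$ up to logarithmic factors. For $d\,\mathrm{polylog}(d)\le n\le d^2$ we also show that the representation is essentially unique. After a linear map and positive rescalings, every representation in at most $d$ dimensions agrees with the generating one to relative error $(d/n)\,\mathrm{polylog}(d)$ on all but a vanishing fraction of the nodes. No margin or norm bound is imposed on the competing representation. The dimension formula also holds for the sign rank of the matrix of signs of inner products between two independent Gaussian samples, for which Forster's spectral bound gives only $\mathcal{O}(\sqrt d)$.
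\end{abstract}

\section{Introduction}
A standard way to model intransitive preferences is to give each player $i$ a vector $\bh_i\in\R^d$, and to let $i$ beat $j$ when a fixed skew symmetric form is positive at $(\bh_i,\bh_j)$. Rajkumar, Veerathu and Mir \cite{rvm} began the structural study of this model and asked how many dimensions a given tournament needs. They characterized dimension $2$ and gave general upper and lower bounds, which can be far apart.

The basic test case is a tournament produced by the model itself. Someone who fits the smallest model consistent with the outcomes hopes to recover the true dimension and the true vectors. This leads to two questions.

\emph{1) Does a tournament generated by $n$ random vectors in $\R^d$ need $d$ dimensions?}

\emph{2) Does the tournament determine the vectors that generated it?}

The difficulty is that a competing representation only has to get the signs right. Its entries may live on wildly different scales. The usual lower bounds are too coarse here. The spectral bound of \cite{forster} is $\mathcal{O}(\sqrt d)$ on these tournaments. Counting sign patterns \cite{afr} loses factors $e^{\mathcal{O}(nd)}$, whereas two dimensions are worth only a factor $n^{\mathcal{O}(n)}$.

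We answer the first question for independent standard Gaussian vectors. Write $\ell=\ln d$. For $n\ge d$, with high probability as $d\to\infty$, the least dimension $\dim(\bT)$ of the resulting tournament satisfies
\[
2\left\lfloor \frac{d^3}{n^2\ell^{7}}\right\rfloor\ \le\ d-\dim(\bT)\ \le\ \frac{d^3\ell^{C}}{n^2},
\]
where $C$ is an absolute constant (Theorems \ref{thm:lower} and \ref{thm:upper}). Thus $\dim(\bT)=(1-o(1))d$ already when $n$ is nearly linear in $d$. Yet a strictly smaller model fits every outcome until $n$ is about $d^{3/2}$, and beyond that point none does.

We answer the second question in the range $d\ell^C\le n\le d^2$. Up to a linear map and positive rescalings, \emph{every} representation in at most $d$ dimensions is within relative error $\ell^Cd/n$ of the generating one on all but $3n/\ell$ nodes (Theorem \ref{thm:unique}).

The lower bound and the uniqueness theorem come from one rigidity theorem for matrices. A perturbation that preserves the signs of a matrix $G$ is visibly constrained only at the very small entries of $G$. We show that when $G$ is random and the perturbation has low rank, this constraint spreads to a much wider band of entries. We then show that a perturbation that is small on this band, and that does not raise the rank, is essentially a rescaling of rows and columns. Undoing the rescaling shrinks the perturbation, and we iterate.

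\textbf{Organization of the Paper:} Section \ref{sec:rel} reviews earlier work and Section \ref{sec:prelim} fixes notation. Section \ref{sec:adm} studies sign preserving perturbations, and Section \ref{sec:rigid} proves the rigidity theorem. Section \ref{sec:dim} answers the two questions and treats sign rank. Section \ref{sec:conc} concludes. Three probabilistic lemmas are proved in the appendix.

\section{Related Work}
\label{sec:rel}

\textbf{Tournament Representations:} The model and the minimum dimension question are taken from \cite{rvm}. The lower bounds there adapt Forster's method, and the upper bounds repair a tournament node by node at a cost of two dimensions per repaired node. Our upper bound also proceeds node by node, but makes its repairs inside the existing coordinates.

\textbf{Sign Rank:} The classical lower bounds use VC dimension \cite{ps}, counting \cite{afr} and the spectral norm \cite{forster}; see \cite{amy,bhkr} for overviews. Topological methods \cite{hhm,fhv} give bounds linear in $d$ for $d$ dimensional halfspaces, on matrices whose size is exponential in $d$. We are not aware of an earlier result that determines the sign rank of a random $d$ dimensional configuration of size polynomial in $d$. Our first step, which rescales the unknown matrix to a balanced position, follows Forster's idea.

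\textbf{Recovery from Signs:} In one-bit compressed sensing the measurement vectors are known, and every consistent direction has error about $d/n$ \cite{jlbb}. We obtain this rate, up to logarithms, when the vectors on both sides are unknown. The guarantees for one-bit matrix completion in \cite{dpbw} assume random noise and bounded entries. Uniqueness theorems for ordinal embedding \cite{kvl,ac} keep the dimension fixed as the number of points grows. For random geometric graphs, particular statistics estimate the dimension \cite{bder} and the latent vectors \cite{ls}. Such estimates do not rule out other representations with the same signs.

\textbf{Tools:} We use Sinkhorn scaling \cite{sinkhorn}, the matrix Chernoff bound \cite{tropp}, the restricted eigenvalue bound of \cite{rwy}, and textbook Gaussian estimates including the Johnson--Lindenstrauss lemma \cite{vershynin}. Our coarse descriptions of inner products are of the kind studied in \cite{ak}.

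\section{Preliminaries}
\label{sec:prelim}

\textbf{Representations and Dimension:} For even $d$, let $\Arot$ be the $d\times d$ block diagonal matrix with blocks $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Vectors $\bH=\{\bh_1,\dots,\bh_n\}$ in $\R^d$ \emph{represent} a tournament $\bT$ if $\bh_i^T\Arot\bh_j>0$ whenever $i$ beats $j$. We write $\dim(\bT)$ for the least such $d$. Equivalently, $\dim(\bT)$ is the least rank of a skew symmetric matrix whose signs are those of $\bT$.

\textbf{The Random Model:} We write $\bT_{n,d}$ for the tournament represented by independent $\bh_i\sim\mathcal{N}(0,I_d)$. Uniform points on the sphere give the same distribution. \emph{With high probability} (w.h.p.) means with probability tending to $1$ as $d\to\infty$, uniformly over the permitted sizes.

\textbf{Random Matrices:} Let $U\in\R^{n_1\times d}$ and $V\in\R^{n_2\times d}$ have independent standard Gaussian entries, with rows $u_x$ and $v_y$. Put
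\[
G=UV^T/\sqrt d,\qquad N=\min(n_1,n_2).
\]
We write $U_I$ for the rows of $U$ indexed by $I$. When we work on a submatrix $I\times J$, the letter $G$ denotes the restriction of $G$. Submatrices are padded with zeros when needed, so averages and fractions are always relative to $n_1$ and $n_2$.

\textbf{Norms:} The Euclidean, operator, Frobenius and trace norms are $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\tr}$. We use the normalized norms
\[
\|E\|_2=\frac{\|E\|_F}{\sqrt{n_1n_2}},\qquad \|E\|_*=\frac{\|E\|_{\tr}}{\sqrt{n_1n_2d}}.
\]
Neither increases when rows or columns are deleted. If $\rank E\le d$ then $\|E\|_*\le\|E\|_2$. For any matrix $B$ of a compatible size,
\begin{equation}
\label{eq:holder}
\|EB\|_*,\ \|BE\|_*\ \le\ \|E\|_2\,\|B\|_F/\sqrt d .
\end{equation}

\textbf{Parameters:} Let $A$ be a sufficiently large absolute constant, and let $d$ be large in terms of $A$. Set
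\[
\ell=\ln d,\quad \theta=\ell^{-3},\quad \delta=\ell^{-A},\quad r=\delta^{50},\quad t=r^{-20}\,\frac dN,\quad \tau=\frac{t}{\delta^{2}}.
\]
Here $\theta$ is the fraction of rows and columns that we discard in one step, $t$ and $r$ are the widths of a narrow and a wide band around zero, and $\tau$ is the final accuracy. Until the end of Section \ref{sec:rigid}, and in the appendix, we assume
\begin{equation}
\label{eq:range}
N\ge r^{-22}d,\qquad \max(n_1,n_2)\le\min(\ell N,\,d^2).
\end{equation}
It follows that $r^{-20}/d\le t\le\tau\le r$.

\textbf{Remark on Notation:} The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\alpha\lesssim\beta$ if $\alpha\le\ell^{C}\beta$. In Sections \ref{sec:adm} and \ref{sec:rigid} and the appendix, these constants and those in $\mathcal{O}(\cdot)$ \emph{do not depend on $A$}. So any fixed positive power of $\delta$ beats the hidden factors once $A$ is large.

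\medskip
We record the standard facts that we need.

\begin{lemma}
\label{lem:gauss}
W.h.p.\ the following statements hold, and so do their analogues for $V$ and for columns.
\begin{itemize}
\item[(G1)] $d/2\le|u_x|^2\le 2d$ for all $x$.
\item[(G2)] $\|U_S\|^2\le C(d+|S|\ell)$ for every set $S$. Hence, whenever $|z|\le1$, the $k$-th largest of the numbers $\ip{u_x}{z}^2$ is at most $C(d/k+\ell)$.
\item[(G3)] If $|I|\ge0.99n_1$, the singular values of $U_I/\sqrt{|I|}$ lie in $[1/2,2]$. Moreover, $U_IU_I^T/|I|$ is within $Cd/\sqrt N$ in Frobenius norm of the projection onto the column space of $U_I$.
\item[(G4)] For every $s\ge d^{-1/2}$, at most a $Cs$ fraction of the entries in any row have $|G_{xy}|\le s$.
\end{itemize}
\end{lemma}

Consequently, on any submatrix with at least $99\%$ of the rows and columns, the $d$ nonzero singular values of $G$ lie between $\frac15\sqrt{n_1n_2/d}$ and $4\sqrt{n_1n_2/d}$. Also $\|G\|_*\le4$, and each row $G_x$ satisfies $n_2/10\le|G_x|^2\le8n_2$.

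\section{Sign Preserving Perturbations}
\label{sec:adm}
This section establishes two properties of the perturbations that preserve the signs of $G$. They have few large entries, and they are small where $G$ is small.

\begin{definition}
A matrix $E$ is \emph{admissible} if $G_{xy}(G_{xy}+E_{xy})\ge0$ for all $x,y$. A \emph{pattern} is a set $\Gamma$ of rows together with signs $\sigma_x\in\{\pm1\}$ for $x\in\Gamma$. A vector $v\in\R^d$ \emph{avoids} $\Gamma$ if $\sigma_x\ip{u_x}{v}/\sqrt d\notin(-t,0)$ for all $x\in\Gamma$.
\end{definition}

Replacing rows or columns by zeros preserves admissibility. The two notions are linked by the following observation:
\begin{equation}
\label{eq:avoid}
\text{if $E$ is admissible and $\sigma_xE_{xy}\ge t$ for all $x\in\Gamma$, then $v_y$ avoids $\Gamma$.}
\end{equation}
A pattern may have far more than $d$ rows, so the conditions it imposes on $v$ are strongly dependent. The next lemma shows that they are nevertheless hard to meet.

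\begin{lemma}
\label{lem:avoid}
W.h.p.\ $U$ is such that the following hold for every nonempty pattern $\Gamma$, where $v\sim\mathcal{N}(0,I_d)$.
\begin{itemize}
\item[(a)] The probability that $v$ avoids $\Gamma$ is at most $\exp(-c\min(t|\Gamma|,\,d/\ell))$.
\item[(b)] The probability that $v$ avoids $\Gamma$, while $|\ip{u_x}{v}|/\sqrt d\le r$ for at least $\ell\sqrt{|\Gamma|d/t}$ rows $x\in\Gamma$, is at most $(Cr)^{d/8}$.
\end{itemize}
\end{lemma}

Part (a) lets us pass from the trace norm to the Frobenius norm.

\begin{lemma}(\textbf{Few Large Entries})
\label{lem:large}
There is $\Lambda\lesssim1$ such that w.h.p.\ the following holds. Let $E$ be admissible with $\|E\|_*\le\epsilon$, where $\epsilon\ge\tau$. After deleting at most a $2\theta$ fraction of the rows and of the columns, the entries with $|E_{xy}|>\Lambda\epsilon$ contribute at most $\theta\epsilon^2$ to $\|E\|_2^2$. In particular, the remaining matrix has $\|E\|_2\lesssim\epsilon$.
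\end{lemma}
\begin{proof}
The singular value decomposition gives $E_{xy}=\epsilon\ip{f_x}{g_y}$ with $\avg_x|f_x|^2\le\sqrt d$ and $\avg_y|g_y|^2\le\sqrt d$. Delete the rows and columns whose vectors have squared length more than $\gamma=\sqrt d/\theta$. This removes at most a $\theta$ fraction of each, and leaves $|E_{xy}|\le\gamma\epsilon$.

Let $L\in\{\Lambda,2\Lambda,4\Lambda,\dots\}$ with $L\le\gamma$, where $\Lambda\ge2$. The Johnson--Lindenstrauss lemma maps the vectors to dimension $\mathcal{O}(\ell\gamma^2/L^2)$ while changing inner products by at most $L/8$. Round the coordinates to multiples of $d^{-3}$. Then $E/\epsilon$ is entrywise within $L/4$ of a matrix $\tilde E$ from a fixed family $\mathcal{F}_L$ with $\ln|\mathcal{F}_L|\lesssim Nd/L^2$.

Let $\Gamma_y=\{x:|\tilde E_{xy}|\ge3L/4\}$, with the signs of $\tilde E$. This set contains every $x$ with $|E_{xy}|\ge L\epsilon$. Since $L\epsilon/2\ge t$, observation \eqref{eq:avoid} shows that $v_y$ avoids $\Gamma_y$ for every $y$. For fixed $U$ and $\tilde E$ these events are independent. By Lemma \ref{lem:avoid}(a) and a union bound over $L$ and $\mathcal{F}_L$, w.h.p.\ every $\tilde E$ that arises satisfies
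\[
\sum_y\min(t|\Gamma_y|,\,d/\ell)\lesssim Nd/L^2 .
\]
So the number of columns with $t|\Gamma_y|\ge d/\ell$ is $\lesssim N/L^2$. Delete these columns for all $L$. If $\Lambda$ is a large enough power of $\ell$, this removes at most a $\theta$ fraction.

In the remaining columns, the number of entries with $L\epsilon\le|E_{xy}|<2L\epsilon$ is $\lesssim Nd/(tL^2)$. Their contribution to $\|E\|_2^2$ is $\lesssim\epsilon^2d/(Nt)=r^{20}\epsilon^2$. Summing over the $\mathcal{O}(\ell)$ values of $L$ proves the lemma.
\end{proof}

Part (b) is strong enough to pay for a net of a whole $2d$ dimensional ball. We apply it to the following normalized matrices.

\begin{definition}
A matrix $E$ is \emph{tame} if each row has mean square at most $1$, and $E_{xy}=\ip{f_x}{g_y}$ for vectors in $\R^{2d}$ with
\[
|f_x|^2\le d,\qquad \sum_xf_xf_x^T\preceq n_1I,\qquad |g_y|\le1 .
\]
\end{definition}

A matrix with $\rank E\le2d$ and $\|E\|_2\le\theta/2$ becomes tame after deleting at most a $2\theta$ fraction of the rows and of the columns. To see this, let the $f_x$ be the rows of $\sqrt{\theta n_1/2}\,O$, where the columns of $O$ form an orthonormal basis of the column space of $E$. Then $\avg_x|f_x|^2\le\theta d$ and $\avg_y|g_y|^2\le\theta/2$. Now apply Markov's inequality to these quantities and to the mean squares of the rows.

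\begin{lemma}(\textbf{Vanishing on the Wide Band})
\label{lem:band}
W.h.p.\ every tame $E$ for which $\epsilon E$ is admissible for some $\epsilon\ge\tau$ satisfies
\[
\avg_{x,y}\ |E_{xy}|\,\mathbf{1}[\,|G_{xy}|\le r\,]\le C\delta^2r .
\]
\end{lemma}
\begin{proof}
Condition on $U$. Fix a partition of the rows into blocks of sizes between $m$ and $2m$, where $m=\lceil r^4N\rceil$. Consider a block $S$. Move each $f_x$, $x\in S$, by at most $1/d$ to a point $\tilde f_x$ of a fixed net of the ball of radius $\sqrt d$. There are at most $e^{Cmd\ell}$ possible outcomes. Fix one, and let
\[
K=\{g\in\R^{2d}:\ |g|\le1,\ |\ip{\tilde f_x}{g}|\le\delta^2\text{ for all }x\in S\}.
\]
At least half of the unit ball, by volume, satisfies $\max_{x\in S}|\ip{\tilde f_x}{g}|\le C\sqrt\ell$. So $K$ occupies at least a $\frac12(\delta^2/(C\sqrt\ell))^{2d}$ fraction of the ball. By the usual packing argument, the ball is covered by at most $\delta^{-6d}$ translates $\tilde g+K$. Each centre $\tilde g$ defines the pattern $\{x\in S:|\ip{\tilde f_x}{\tilde g}|\ge3\delta^2\}$, with the signs of these inner products.

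Call a column $y$ \emph{exceptional} if $v_y$ satisfies the event in Lemma \ref{lem:avoid}(b) for one of these patterns. Columns are exceptional independently, each with probability at most $\delta^{-6d}(Cr)^{d/8}\le e^{-d}$. The probability of more than $m\ell^2$ exceptional columns is therefore at most $e^{-md\ell^2/2}$. By a union bound, w.h.p.\ this happens for no block and no choice of the $\tilde f_x$.

Now take $E$ as in the statement and a column $y$ that is not exceptional. Choose $\tilde g$ with $g_y\in\tilde g+K$, so that $|E_{xy}-\ip{\tilde f_x}{\tilde g}|\le2\delta^2$ on $S$. The pattern of $\tilde g$ contains every $x\in S$ with $|E_{xy}|\ge5\delta^2$. The vector $v_y$ avoids it by \eqref{eq:avoid}, because $\epsilon\delta^2\ge t$. Hence the entries with both $|G_{xy}|\le r$ and $|E_{xy}|\ge5\delta^2$ form a fraction of the block that is at most
\[
\frac{m\ell^2}{N}+\ell\sqrt{\frac{2d}{tm}}\lesssim r^4 .
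\]
This holds in every block. Since $\|E\|_2\le1$, the Cauchy--Schwarz inequality shows that these entries contribute $\lesssim r^2$ to the average. By (G4), the other entries contribute at most $5\delta^2\cdot Cr$.
\end{proof}

\section{Rigidity of Random Sign Patterns}
\label{sec:rigid}
We now show that the signs of $G$ determine it, up to scaling, among matrices of rank at most $d$. The first step is to show that the wide band is a fair sample of all entries for certain correlations.

Fix an even smooth function $\varphi\ge0$ supported on $[-r/2,r/2]$, with $\E\varphi(w)=1$ for $w\sim\mathcal{N}(0,1)$ and $|\varphi^{(j)}|\le Cr^{-1-j}$ for $j=0,1,2$. Write $\bar u_x=u_x/|u_x|$. Call a family of vectors $z_x\in\R^d$ a \emph{test} if
\[
\ip{z_x}{u_x}=0,\qquad |z_x|\le1,\qquad \sum_xz_xz_x^T\preceq(n_1/d)I .
\]

\begin{lemma}
\label{lem:fair}
W.h.p.\ every tame $E$ and every test $(z_x)$ satisfy
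\[
\avg_{x,y}\ \big(1-\varphi(\ip{\bar u_x}{v_y})\big)\,\sin(\delta\ip{z_x}{v_y})\,E_{xy}\le\delta^2 .
\]
\end{lemma}

Together with Lemma \ref{lem:band}, this constrains the projection of a competing matrix onto the row space of $G$. The projection must be close to a row rescaling of $G$.

\begin{proposition}(\textbf{Alignment of Rows})
\label{prop:align}
W.h.p.\ the following holds, and so does its transposed version. Let $I$ and $J$ omit at most a $1/\ell$ fraction of the rows and columns. Let $X$ be an $I\times J$ matrix of rank at most $d$ with the signs of $G$, and suppose $\|X-G\|_*\le\epsilon$, where $\epsilon\ge\tau$. Then we can delete an $\mathcal{O}(\theta)$ fraction of the rows and columns so that, on the remaining submatrix,
\begin{itemize}
\item[(i)] each row of $X-G$ has root mean square $\lesssim\epsilon$;
\item[(ii)] $\|XP-aG\|_*\lesssim\delta^{1/2}\epsilon$, where $P$ is the projection onto the row space of $G$ and $a$ is the diagonal matrix with entries $a_x=\ip{X_x}{G_x}/|G_x|^2$.
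\end{itemize}
\end{proposition}
\begin{proof}
The matrix $X-G$ is admissible and has rank at most $2d$. Apply Lemma \ref{lem:large} and then the remark following the definition of tameness. After these deletions, $E=(X-G)/\epsilon'$ is tame for some $\epsilon'$ with $\epsilon\le\epsilon'\lesssim\epsilon$. This gives (i). We continue to write $I\times J$ for the remaining submatrix.

Let $(z_x)$ be a test and put $\zeta_{xy}=\ip{z_x}{v_y}$. By (G1), $\varphi(\ip{\bar u_x}{v_y})\le (C/r)\mathbf{1}[|G_{xy}|\le r]$. So Lemmas \ref{lem:band} and \ref{lem:fair} give $\avg E_{xy}\sin(\delta\zeta_{xy})\le C\delta^2$. Next,
\[
|\zeta-\sin(\delta\zeta)/\delta|\le\min(2|\zeta|,\,\delta\zeta^2).
\]
Use the first bound for the $d$ largest values of $|\zeta_{xy}|$ in each row, and the second for the others. By (G2) for $V$, the error has mean square $\lesssim d/N+\delta^2\lesssim\delta^2$. With $D=EV/n_2$, we obtain
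\begin{equation}
\label{eq:test}
\avg_x\ip{D_x}{z_x}=\avg_{x,y}E_{xy}\zeta_{xy}\lesssim\delta .
\end{equation}

Now drop the requirement $|z_x|\le1$. The matrix inequality in the definition of a test still gives $\avg_x|z_x|^2\le1$, and tameness and (G3) give $|D_x|\le2$. So the rows with $|z_x|>\delta^{-1/2}$ contribute at most $2\delta^{1/2}$ to the left side of \eqref{eq:test}. The other rows, multiplied by $\delta^{1/2}$, form a test. Hence the left side is $\lesssim\delta^{1/2}$. By the duality of the trace and operator norms,
\[
\min_{\alpha\text{ diagonal}}\|D-\alpha U\|_{\tr}
=\max\Big\{\sum_x\ip{D_x}{z_x}:\ \sum_xz_xz_x^T\preceq I,\ z_x\perp u_x\Big\}\lesssim\sqrt{\delta n_1d}.
\]
Multiply on the right by $(n_2/|J|)V_J^T$, which has operator norm at most $3\sqrt{n_2}$. This shows that $EV_JV_J^T/|J|$ is at distance $\lesssim\delta^{1/2}$ in $\|\cdot\|_*$ from $\alpha G$, for some new diagonal $\alpha$. By (G3) and \eqref{eq:holder}, replacing $V_JV_J^T/|J|$ by $P$ costs at most $C\sqrt{d/N}$. So on $I\times J$ the matrix $R=EP-\alpha G$ has $\|R\|_*\lesssim\delta^{1/2}$.

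It remains to identify $\alpha$. Put $\alpha^0_x=\ip{E_x}{G_x}/|G_x|^2$, so that $(\alpha_x^0-\alpha_x)|G_x|^2=\ip{R_x}{G_x}$. Changing the signs of rows does not change $\|G\|$, and hence
\[
\sum_x|\ip{R_x}{G_x}|\le\|R\|_{\tr}\|G\|\le4n_1n_2\|R\|_* .
\]
After deleting another $\theta$ fraction of the rows we have $|\alpha_x-\alpha^0_x|\lesssim\delta^{1/2}$ for every remaining row. Then $\|EP-\alpha^0G\|_*\lesssim\delta^{1/2}$. Since $XP=G+\epsilon'EP$ and $a_x=1+\epsilon'\alpha_x^0$, this is (ii).
\end{proof}

\begin{theorem}(\textbf{Rigidity})
\label{thm:rigid}
There is an absolute constant $C_0$ with the following property. Suppose $N\ge d\ell^{C_0}$ and $\max(n_1,n_2)\le\min(\ell N,d^2)$. Then w.h.p., for every matrix $X$ of rank at most $d$ with $\sign X=\sign G$, there are positive diagonal matrices $a,b$ and sets $I,J$, omitting at most a $1/\ell$ fraction of the rows and columns, such that
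\[
\frac1{n_2}\sum_{y\in J}(a_xX_{xy}b_y-G_{xy})^2\le\Big(\frac{\ell^{C_0}d}{N}\Big)^2\qquad\text{for all }x\in I.
\]
Moreover, every such $X$ has $\rank X\ge d-25\,\ell^{2C_0}d^3/N^2$.
\end{theorem}
\begin{proof}
The matrix $(X_{xy}^2)$ is positive. By Sinkhorn's theorem \cite{sinkhorn}, we can rescale $X$ so that every row and every column has mean square $1$. Then $\|X\|_*\le1$ and $\|X-G\|_*\le5$.

We improve this bound in rounds. A round starts with a submatrix on which $\|X-G\|_*\le\epsilon$. In the first round $\epsilon=5$, and in later rounds $\tau\le\epsilon\le\delta^{1/8}$. The round deletes an $\mathcal{O}(\theta)$ fraction of the rows and columns, rescales the rest, and ends with $\|X-G\|_*\lesssim\delta^{1/4}\epsilon$.

\emph{Step 1: rescale the rows.} Apply Proposition \ref{prop:align}. By (i), $|a_x-1|\lesssim\epsilon$. In later rounds this gives $a_x\ge1/2$. We claim that in the first round $a_x\gtrsim1$ for all but an $\mathcal{O}(\theta)$ fraction of the rows.

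The balanced matrix $X$ is itself admissible, so Lemma \ref{lem:large} applies to it with $\epsilon=1$. Call an entry \emph{lost} if $|X_{xy}|>\Lambda$ or if its row or column has been deleted. Every row and column has mean square $1$, so the lost entries contribute $\mathcal{O}(\theta)$ to $\|X\|_2^2$. Hence, in all but an $\mathcal{O}(\theta)$ fraction of the rows, the lost entries contribute at most $1/2$ to the mean square. In such a row, at least a $1/(4\Lambda^2)$ fraction of the entries are not lost and have $|X_{xy}|\ge1/2$. By (G4), at least half of these have $|G_{xy}|\ge c/\Lambda^2$. All products $X_{xy}G_{xy}$ are positive, so $a_x\ge c\Lambda^{-4}$. This proves the claim.

Delete the rows that fail this bound and put $X'=a^{-1}X$. In every round we now have
\begin{equation}
\label{eq:step1}
\|X'-G\|_*\lesssim\epsilon,\qquad\|X'-G\|_2\lesssim\epsilon,\qquad\|X'P-G\|_*\lesssim\delta^{1/2}\epsilon .
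\end{equation}

\emph{Step 2: use the rank.} Let $\Pi$ and $Q$ be the projections onto the column spaces of $X'$ and $G$. We have $(1-\Pi)G=(1-\Pi)(G-X'P)$ and $Q=GG^+$, where $G^+$ is the pseudoinverse. Therefore
\[
\|(1-\Pi)Q\|_F^2\le\|(1-\Pi)Q\|_{\tr}\le5d\,\|G-X'P\|_*\lesssim\delta^{1/2}d .
\]
Since $\rank\Pi\le d=\rank Q$,
\[
\|(1-Q)\Pi\|_F^2=\rank\Pi-\tr(Q\Pi)\le d-\tr(Q\Pi)=\|(1-\Pi)Q\|_F^2\lesssim\delta^{1/2}d .
\]
Using $QG=GP=G$ and $\Pi X'=X'$, we can write
\[
(1-Q)X'=(1-Q)(X'P-G)+(1-Q)\Pi\,(X'-G)(1-P).
\]
By \eqref{eq:holder} and \eqref{eq:step1}, $\|X'-QX'\|_*\lesssim\delta^{1/4}\epsilon$. This bound survives further deletions, with $Q$ recomputed. Indeed, the columns of the restriction of $QX'$ lie in the column space of the restriction of $G$.

\emph{Step 3: rescale the columns.} Apply the transposed form of Proposition \ref{prop:align} to $X'$. On the remaining submatrix, $\|QX'-Gb\|_*\lesssim\delta^{1/2}\epsilon$, where $b_y=\sum_xX'_{xy}G_{xy}/\sum_xG_{xy}^2$. Step 2 then gives $\|X'-Gb\|_*\lesssim\delta^{1/4}\epsilon$.

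In later rounds $b_y\ge1/2$. In the first round, apply the argument about lost entries to the columns of $X$. Since $a_x\lesssim1$, it gives $b_y\gtrsim1$ for all but an $\mathcal{O}(\theta)$ fraction of the columns. Delete the others. Then $\|X'b^{-1}-G\|_*\lesssim\delta^{1/4}\epsilon$, which completes the round.

\emph{Iteration.} Choose $A$ so large that the bound at the end of a round is at most $\delta^{1/8}\epsilon/5$. Since $\tau\ge1/d$, we reach $\|X-G\|_*\le\tau$ after $\mathcal{O}(\ell)$ rounds. One more application of Proposition \ref{prop:align}(i) makes the root mean square of every remaining row $\lesssim\tau=\delta^{-1002}d/N$. The total fraction deleted is $\mathcal{O}(\theta\ell)\le1/\ell$. Taking $C_0$ large in terms of $A$ ensures \eqref{eq:range} and gives the first assertion.

Finally, $G$ has $d$ singular values of size at least $\frac15\sqrt{n_1n_2/d}$ on $I\times J$. The Eckart--Young theorem gives $(d-\rank X)/(25d)\le(\ell^{C_0}d/N)^2$.
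\end{proof}

\section{How Many Dimensions Does a Random Tournament Need?}
\label{sec:dim}
We return to $\bT_{n,d}$. Split its nodes into two groups, and put $u_x=\bh_x$ in the first group and $v_y=\Arot\bh_y$ in the second. Since $\Arot$ is orthogonal, these are independent standard Gaussian vectors. The edges between the groups are given by the signs of $G$. So any representation $\bH'$ of $\bT_{n,d}$ in dimension $d'\le d$ yields a matrix $X_{xy}=\bh_x'^T\Arot\bh'_y$ of rank at most $d'$ with the signs of $G$.

\begin{theorem}(\textbf{Uniqueness of the Representation})
\label{thm:unique}
There is an absolute constant $C$ such that, for even $d$ and $d\ell^C\le n\le d^2$, w.h.p.\ the following holds. For every representation $\bH'$ of $\bT_{n,d}$ in a dimension $d'\le d$, there are a linear map $L:\R^{d'}\to\R^d$ and numbers $a_i>0$ such that
\[
|a_iL\bh'_i-\bh_i|\le\frac{\ell^Cd}{n}\,|\bh_i|
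\]
for all but at most $3n/\ell$ nodes $i$.
\end{theorem}
\begin{proof}
Take $n_2=\lceil n/\ell\rceil$ and $n_1=n-n_2$, and apply Theorem \ref{thm:rigid}. The set $I$ omits at most $3n/\ell$ of the $n$ nodes. Regard row $x$ of $aXb$, restricted to $J$, as a column vector. It equals $a_xW\bh'_x$ for a matrix $W$ that does not depend on $x$. The corresponding row of $G$ is $V_J\bh_x/\sqrt d$. For $x\in I$ these vectors are at distance at most $\sqrt{n_2}\,\ell^{C_0+1}d/n$. Apply $\sqrt d\,V_J^+$, whose norm is at most $3\sqrt{d/n_2}$ by (G3). The theorem follows from (G1) with $L=\sqrt d\,V_J^+W$.
\end{proof}

\begin{theorem}(\textbf{Lower Bound on the Dimension})
\label{thm:lower}
There is an absolute constant $C$ such that, for even $d$ and all $n\ge d$, w.h.p.
\[
\dim(\bT_{n,d})\ge d-\ell^Cd^3/n^2 .
\]
In particular, $\dim(\bT_{n,d})=d$ w.h.p.\ if $n>d^{3/2}\ell^{C/2}$.
\end{theorem}
\begin{proof}
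For $3d\ell^{C_0}\le n\le d^2$, split the nodes as evenly as possible and apply Theorem \ref{thm:rigid}. For smaller $n$ the bound is trivial when $C$ is large. For larger $n$, the sub-tournament on the first $d^2$ nodes already has dimension at least $d-\ell^C/d>d-1$.
\end{proof}

The next theorem shows that the loss of $d^3/n^2$ dimensions really occurs. We discard some coordinates and then repair the close contests. All repairs are made in a subspace on which the form vanishes, so the constraints stay linear.

\begin{theorem}(\textbf{Upper Bound on the Dimension})
\label{thm:upper}
For even $d$ and all $n\ge d$, w.h.p.
\[
\dim(\bT_{n,d})\le d-2\left\lfloor\frac{d^3}{n^2\ell^7}\right\rfloor .
\]
In particular, $\dim(\bT_{n,d})<d$ w.h.p.\ if $d\le n\le d^{3/2}/\ell^4$.
\end{theorem}
\begin{proof}
Let $s=\lfloor d^3/(n^2\ell^7)\rfloor\le d/4$. We may assume $s\ge1$, so $n\le d^{3/2}$. Put $M_{ij}=\bh_i^T\Arot\bh_j$ and $\sigma_{ij}=\sign M_{ij}$. Separating $s$ blocks of $\Arot$ from the others gives
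\[
M_{ij}=\ip{p_i}{q_j}-\ip{q_i}{p_j}+R_{ij}.
\]
Here $p_i,q_i\in\R^{d/2-s}$ are standard Gaussian, and $R_{ij}$ is a sum of $2s$ products of independent standard Gaussians.

Let $B=C_1\ell\sqrt s$ for a large absolute constant $C_1$. By Bernstein's inequality, w.h.p.\ $|R_{ij}|\le B/2$ for all $i\ne j$. Let $S_i=\{j<i:|M_{ij}|\le3B\}$. Given $\bh_i$, the $M_{ij}$ are independent $\mathcal{N}(0,|\bh_i|^2)$ variables. So the Chernoff bound shows that w.h.p., for all $i$,
\begin{equation}
\label{eq:close}
|S_i|\le CnB/\sqrt d\le Cd/\ell^{5/2}.
\end{equation}

For each $i$ we seek a vector $e_i$ with $|e_i|\le\sqrt s$ and
\begin{equation}
\label{eq:repair}
\sigma_{ij}\ip{e_i}{q_j}\ge\beta_{ij}\quad\text{for all }j<i,\qquad
\beta_{ij}=\begin{cases}2B&j\in S_i,\\-B&j\notin S_i.\end{cases}
\end{equation}
By the minimax theorem, such a vector exists provided that
\begin{equation}
\label{eq:dual}
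\sum_{j<i}\lambda_j\beta_{ij}\le\sqrt s\,\Big|\sum_{j<i}\lambda_j\sigma_{ij}q_j\Big|\qquad\text{for all }\lambda\ge0.
\end{equation}
Theorem 1 of \cite{rwy}, applied to the Gaussian matrix with columns $q_j$, states that with probability at least $1-Ce^{-cd}$,
\[
\Big|\sum_j\mu_jq_j\Big|\ge\tfrac14\sqrt{d/2-s}\,|\mu|-9\sqrt{\ln n}\,\sum_j|\mu_j|\qquad\text{for all }\mu\in\R^n .
\]
Put $\Sigma=\sum_{j\in S_i}\lambda_j$. The left side of \eqref{eq:dual} is at most $2B\Sigma$, and it is positive only if $\sum_j\lambda_j<3\Sigma$. In that case $|\lambda|\ge\Sigma/\sqrt{|S_i|}$, so by \eqref{eq:close} the right side is at least
\[
\sqrt s\,\Sigma\,(c\ell^{5/4}-C\ell^{1/2})\ge2B\Sigma .
\]
Thus w.h.p.\ all the required vectors exist.

Define $e_i$ to be the shortest solution of \eqref{eq:repair} if there is one of length at most $\sqrt s$, and $0$ otherwise. Then $e_j$ is a function of $\bh_1,\dots,\bh_j$, so it is independent of $q_i$ for $i>j$. Hence w.h.p.\ $|\ip{q_i}{e_j}|\le B/2$ for all $j<i$.

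Give node $i$ the vector $(p_i+e_i,q_i)\in\R^{d-2s}$. For $j<i$, the new value of the form is
\[
M'_{ij}=M_{ij}-R_{ij}-\ip{q_i}{e_j}+\ip{e_i}{q_j}.
\]
Therefore $\sigma_{ij}M'_{ij}\ge|M_{ij}|-B+\beta_{ij}\ge B>0$, and the new vectors represent the same tournament.
\end{proof}

\textbf{Remark 1:} The accuracy in Theorem \ref{thm:unique} is optimal up to logarithms when $n\le d^{3/2}/\ell^4$. For the representation just constructed, the vectors $a_iL\bh_i'$ lie in a subspace of codimension at least $2s$. By (G3), any $99\%$ of the $\bh_i$ have mean squared distance at least $s/2$ from such a subspace. So the relative error on them cannot be below $c\sqrt{s/d}\ge cd/(n\ell^{7/2})$.

\textbf{Remark 2:} In the language of \cite{rvm}, Theorems \ref{thm:lower} and \ref{thm:upper} say when forbidden configurations first appear. W.h.p.\ $\bT_{n,d}$ contains no forbidden configuration for rank $d-2$ if $d\le n\le d^{3/2}/\ell^4$, and contains one if $n>d^{3/2}\ell^{C/2}$.

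\subsection{Connections to Sign Rank}
The sign rank of a $\pm1$ matrix is the least rank of a real matrix with those signs.

\begin{corollary}
Let $d$ be even, let $n\ge d$, and let $u_1,\dots,u_n,v_1,\dots,v_n$ be independent standard Gaussian vectors in $\R^d$. W.h.p.\ the sign rank $\rho$ of the matrix $(\sign\ip{u_x}{v_y})$ satisfies
\[
2\left\lfloor\frac{d^3}{4n^2\ell^7}\right\rfloor\le d-\rho\le\frac{\ell^Cd^3}{n^2}.
\]
\end{corollary}
\begin{proof}
The second inequality follows from Theorem \ref{thm:rigid} as in the proof of Theorem \ref{thm:lower}. The matrix has the distribution of an off-diagonal block of $\bT_{2n,d}$, so Theorem \ref{thm:upper} gives the first.
\end{proof}

\section{Conclusion}
\label{sec:conc}
Up to logarithmic factors, a Gaussian rank $d$ tournament approximately determines most of its vectors once it has $d$ nodes, and needs all of its dimensions once it has $d^{3/2}$ nodes. The results are asymptotic, and the powers of $\log d$ in our proofs are large. We do not know whether these powers can be removed, or whether the accuracy $d/n$ persists for $n>d^2$ and for every node. It would also be interesting to treat other distributions of the vectors, and tournaments in which a few outcomes have been reversed.

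\appendix
\section{Appendix}

\textbf{Proof of Lemma \ref{lem:gauss}}
\begin{proof}
(G1) is a chi-squared tail bound. (G4) follows from the Chernoff bound, conditionally on $u_x$, for dyadic values of $s$.

For a $k\times d$ standard Gaussian matrix, all singular values lie within $\sqrt d+s$ of $\sqrt k$, except with probability $2e^{-s^2/2}$. Taking $s^2=8k\ell$ and summing over the at most $d^{2k}$ sets of size $k$ gives (G2). There are at most $e^{0.06n_1}$ sets $I$ with $|I|\ge0.99n_1$, so taking $s=0.4\sqrt{|I|}$ gives the first part of (G3).

For the second part, let $s_1,\dots,s_d$ be the singular values of $U_I$. The quantity $\Phi=(\sum_j(s_j-\sqrt{|I|})^2)^{1/2}$ is a $1$-Lipschitz function of $U_I$, and the tail bound above gives $\E\Phi\le Cd$. By Gaussian concentration, w.h.p.\ $\Phi\le Cd+\sqrt{n_1}\le Cd$ for all these sets $I$. The squared distance to the projection is $\sum_j(s_j^2/|I|-1)^2\le9\Phi^2/|I|$.
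\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:avoid}}
\begin{proof}
We bound the $k$-th moment over $U$ of each probability. This moment is the probability that $k$ independent Gaussian vectors $v^1,\dots,v^k$ all satisfy the event. We expose these vectors first and then use the independence of the rows of $U$.

Let $\pi_i$ be the projection onto the span of $v^1,\dots,v^{i-1}$, and let $\rho_i=|v^i-\pi_iv^i|/\sqrt d$. For a Gaussian row $u$, put $w_i=\ip{u}{v^i}/\sqrt d$. Given $w_1,\dots,w_{i-1}$, the variable $w_i$ has law $\mathcal{N}(\mu_i,\rho_i^2)$, where $\mu_i=\ip{u}{\pi_iv^i}/\sqrt d$. For a row with sign $\sigma$, call step $i$ a \emph{hit} if $\sigma w_i\in(-t,0)$. Write $m=|\Gamma|$.

(a) Take $k=\lceil C\ell/t\rceil$ with $C$ large. By \eqref{eq:range}, $k\le d/(400\ell)$. Call $i$ \emph{typical} if $\rho_i\in[1/2,2]$ and $|\pi_iv^i|^2\le d/(100\ell)$. Given the earlier vectors, $i$ is atypical with probability at most $e^{-cd/\ell}$. So at least half of the indices are typical, except with probability $e^{-cdk/\ell}$.

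Fix such vectors. For typical $i$, the variable $\mu_i$ has variance at most $1/(100\ell)$, so $|\mu_i|>1$ with probability at most $2d^{-50}$. If $|\mu_i|\le1$, a hit has conditional probability at least $ct$. Hence a row has no hits with probability at most
\[
2kd^{-50}+(1-ct)^{k/2}\le d^{-20}.
\]
The probability $p(\Gamma)$ of avoiding $\Gamma$ therefore satisfies
\[
\E\,p(\Gamma)^k\le d^{-20m}+e^{-cdk/\ell}\le2d^{-20m}
\]
for $m\le m_0=\lfloor c'dk/\ell^2\rfloor$, where $c'$ is a small absolute constant. There are at most $(2d^2)^m$ patterns of size $m$. By Markov's inequality and a union bound, w.h.p.\ $p(\Gamma)\le d^{-m/k}\le e^{-ctm}$ for all patterns with $m\le m_0$. A larger pattern contains one of size $m_0$, and $tm_0\ge cd/\ell$. This proves (a).

(b) Let $q(\Gamma)$ be the probability in question, and put $\kappa=\ell\sqrt{md/t}$. We may assume $\kappa\le m$, since otherwise $q(\Gamma)=0$. Take $k=\lfloor d/2\rfloor$, and call $i$ \emph{fresh} if $\rho_i\ge r$. Given the earlier vectors, $d\rho_i^2$ is chi-squared with at least $d/2$ degrees of freedom. So $i$ fails to be fresh with probability at most $(2er^2)^{d/4}\le r^{d/4}$. At least half of the indices are therefore fresh, except with probability $2^kr^{dk/8}$.

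Fix such vectors and consider a fresh step. Let $p$ be the conditional probability that $|w_i|\le r$, and let $p'$ be that of a hit. Write $\phi$ for the standard Gaussian density and $\xi=|\mu_i|/\rho_i$. Since $t\le r\le\rho_i$,
\[
p\le(2r/\rho_i)\,\phi((\xi-1)_+),\qquad p'\ge(t/\rho_i)\,\phi(\xi+1).
\]
The inequality $(\xi+1)^2\le2(\xi-1)_+^2+8$ now gives $p'\ge ctp^2$. For $0<\lambda\le1$, the conditional expectation of $\mathbf{1}[\text{no hit}]\exp(\lambda\mathbf{1}[|w_i|\le r])$ is at most
\[
1+2\lambda p-ctp^2\le\exp(\lambda^2/(ct)).
\]
Multiply these bounds over all fresh steps of all $m$ rows. If every $v^i$ satisfies the event, then there are no hits, and $|w_i|\le r$ in at least $\kappa k/2$ of these steps. With $\lambda=ct\kappa/(4m)$, Markov's inequality bounds the probability of this by
\[
\exp\Big(-\frac{\lambda\kappa k}{2}+\frac{mk\lambda^2}{ct}\Big)=\exp(-c\ell^2dk/16)\le r^{dk/8}.
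\]
Thus $\E\,q(\Gamma)^k\le3^kr^{dk/8}$. There are at most $3^{d^2}$ patterns. By Markov's inequality, w.h.p.\ all of them have $q(\Gamma)^k\le4^{d^2}3^kr^{dk/8}$. Taking $k$-th roots proves (b).
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:fair}}
\begin{proof}
Condition on a matrix $U$ satisfying (G1) and (G2). Put
\[
\psi_x(v)=(1-\varphi(\ip{\bar u_x}{v}))\sin(\delta\ip{z_x}{v}),\qquad m=\lceil\sqrt{Nd}\,\rceil .
\]

\emph{Reduction to few rows.} Given $E$ and $(z_x)$, include each row in a set $S$ independently with probability $m/n_1$. The matrix Chernoff bound \cite{tropp} applies to sums of independent positive semidefinite $D\times D$ matrices of norm at most $R$. If the mean of the sum has norm at most $\mu$, then the sum has norm more than $2\mu$ with probability at most $D(e/4)^{\mu/R}$. Since $m/d\ge\ell^2$, with probability at least $1-d^{-10}$ we have
\begin{equation}
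\label{eq:sub}
|S|\le2m,\qquad\sum_{x\in S}f_xf_x^T\preceq2mI,\qquad\sum_{x\in S}z_xz_x^T\preceq(2m/d)I .
\end{equation}
The random variable $\frac1m\sum_{x\in S}\avg_y\psi_x(v_y)E_{xy}$ is bounded by $d^3$ in absolute value, and its mean is the average in the lemma. So for some $S$ satisfying \eqref{eq:sub}, it is at least that average minus $1/d$. Since $|g_y|\le1$, it is also at most
\[
\Psi=\avg_y|Y(v_y)|,\qquad\text{where }Y(v)=\frac1m\sum_{x\in S}\psi_x(v)f_x .
\]
It suffices to prove that w.h.p.\ $\Psi\le\delta^2/2$ for all choices of $S$ and $(f_x,z_x)_{x\in S}$ that satisfy \eqref{eq:sub}, $|f_x|^2\le d$, $|z_x|\le1$ and $z_x\perp u_x$. The set of these choices does not depend on $V$. Fix one.

\emph{The mean.} Let $K_{xx'}=\E\,\psi_x(v)\psi_{x'}(v)$ for a Gaussian $v$. Write $v=w\bar u_x+v'$ with $v'\perp u_x$, and condition on $v'$. The factor $\sin(\delta\ip{z_x}{v})$ is then constant. The function $1-\varphi(w)$ is orthogonal to $1$ and to $w$ under the Gaussian measure, and $\E|1-\varphi(w)|w^2\le C$. Expanding $\psi_{x'}(v)$ to first order in $w$ and bounding its second derivative therefore gives
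\[
|K_{xx'}|\le Cr^{-3}\big(\ip{\bar u_x}{\bar u_{x'}}^2+\ip{\bar u_x}{z_{x'}}^2\big).
\]
For $|z|\le1$, (G1) and (G2) give
\[
\sum_{x\in S}\ip{\bar u_x}{z}^4\le Cd^{-2}\sum_{k\le2m}(d/k+\ell)^2\lesssim1 .
\]
So $\sum_{x,x'\in S}K_{xx'}^2\lesssim r^{-6}m$. By \eqref{eq:sub}, $\sum_{x,x'\in S}\ip{f_x}{f_{x'}}^2\le8dm^2$. The Cauchy--Schwarz inequality yields
\[
\E|Y(v)|^2=\frac1{m^2}\sum_{x,x'\in S}\ip{f_x}{f_{x'}}K_{xx'}\lesssim r^{-3}\sqrt{d/m}.
\]
Hence $\E\Psi\lesssim r^{-3/2}(d/N)^{1/8}\le r$ by \eqref{eq:range}.

\emph{Concentration.} For any $v,v'\in\R^d$,
\[
|\psi_x(v)-\psi_x(v')|\le Cr^{-2}\big(|\ip{\bar u_x}{v-v'}|+|\ip{z_x}{v-v'}|\big).
\]
By (G2) and \eqref{eq:sub}, the map $v\mapsto(\psi_x(v))_{x\in S}$ has Lipschitz constant $\lesssim r^{-2}\sqrt{m/d}$. So $Y$ has Lipschitz constant $\lesssim r^{-2}/\sqrt d$. As a function of $V$, $\Psi$ then has Lipschitz constant $\lesssim r^{-2}/\sqrt{dN}$. Gaussian concentration shows that, except with probability $e^{-md\ell^2}$,
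\[
\Psi-\E\Psi\lesssim r^{-2}\sqrt{m/N}\le r .
\]

Finally, the set of permitted choices has a subset of size $e^{Cmd\ell}$ that approximates every choice, with the same $S$, to within $d^{-3}$ in each vector. When all $|v_y|^2\le2d$, this approximation changes $\Psi$ by at most $1/d$. A union bound shows that w.h.p.\ $\Psi\lesssim r$ for every choice. Since $r=\delta^{50}$, this gives $\Psi\le\delta^2/2$.
\end{proof}

\end{document}
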